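# Constrained k-Means on a Line: Exponentially Many Iterations and a Polynomial-Time Exact Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** For k-means with Must-Link (ML) and Disjoint Cannot-Link (DCL) constraints, Jia, Guo, Liao, and Lu proposed $D^2$ seeding followed by a Lloyd-type iteration, and proved that the iteration converges. We show that convergence cannot be strengthened to polynomial time, even for $n$ points on a line. With disjoint cannot-link pairs and suitably chosen initial centers, the iteration can take $(n/k)^{\Omega(k)}$ steps whenever $k\ge 6$ and $n/k$ exceeds a constant. With DCL sets of size at most 15, it can take $2^{\Omega(n)}$ steps for every outcome of the seeding. The problem itself is nevertheless tractable on a line. We solve it exactly in polynomial time, for arbitrary $k$ and DCL sets of any size, provided that each ML set meets at most one DCL set.

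**Key words:** constrained k-means; cannot-link constraints; Lloyd's method; lower bound; submodular minimization

## 1 Introduction

The k-means problem asks for a partition of $n$ points into $k$ clusters that minimizes the total squared distance to the cluster means. It is NP-hard in the plane [1], and solvable by dynamic programming on a line [2]. In practice it is usually handled by $D^2$ seeding [3] followed by Lloyd's iteration.

Constrained k-means [4] adds Must-Link (ML) sets, whose points must share a cluster, and Cannot-Link (CL) sets, whose points must lie in different clusters. General CL constraints make feasibility NP-complete [5], so Jia et al. [6] considered Disjoint CL (DCL) sets. Their algorithm seeds by $D^2$ sampling and then alternates between a min-sum matching for each DCL set and a centroid update. They proved convergence [6, Lemma 6], without bounding the number of iterations.

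In two or more dimensions, no polynomial bound holds for arbitrary initial centers, because Vattani's unconstrained example [7] applies. The line is a different matter, and two questions arise there. Is the iteration fast, at least after the prescribed seeding? Can the optimum be found efficiently, although DCL sets destroy the interval structure on which dynamic programming relies?

**Contributions.** We answer no to the first question and yes to the second.

- With disjoint CL pairs, no ML sets, and suitable data points as initial centers, the iteration can take $(n/k)^{\Omega(k)}$ steps on a line, for $k\ge6$ and $n/k$ above a constant (Theorem 1). For pairs and a fixed tie-breaking order, this is tight up to the constant in the exponent when $k\le n^{1-\Omega(1)}$.
- With DCL sets of size at most 15, the complete algorithm of Ref. [6] can take $2^{\Omega(n)}$ iterations on a line with probability one (Theorem 2).
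- On a line, the problem is exactly solvable in polynomial time when each ML set meets at most one DCL set, as assumed in Ref. [6] (Theorem 3). Unless P = NP, this extends neither to the plane [1] nor to overlapping CL sets [5].

## 2 Related Work

For unconstrained Lloyd iteration in $\mathbf R^d$, the counting argument of Inaba et al. [8] gives $n^{O(kd)}$ steps. Arthur and Vassilvitskii [9] proved a superpolynomial lower bound, and Vattani [7] obtained $2^{\Omega(n)}$ in the plane. On a line, Har-Peled and Sadri [10] gave a linear lower bound and an upper bound polynomial in $n$ and the spread. Manthey and van Rhijn [11] proved an exponential bound on a line for the Hartigan–Wong method, where an adversary chooses each move. We know of no published superpolynomial bound on a line for Lloyd's iteration, with or without DCL sets.

Our construction takes from Refs. [7, 9] the idea of gadgets that restart smaller gadgets. It also uses dual-rail encoding, familiar from monotone circuits [12].

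Clustering with DCL sets is also called chromatic clustering. The approximation algorithms of Ding and Xu [13] and Bandyapadhyay et al. [14] take time exponential in $k$. The closest exact result known to us is that of Hajiaghayi et al. [15], who solve fault-tolerant k-median on a line. That problem corresponds to DCL sets of coinciding points, unsquared distances, and a finite list of candidate centers. Our algorithm needs none of these restrictions. It uses two standard tools: decomposition into level sets [16], and the preservation of submodularity under partial minimization [17].

## 3 Preliminary

The input is a multiset $P$ of $n$ rational numbers, an integer $k\le n$, disjoint ML sets, and disjoint CL sets of size at most $k$. As in Ref. [6, Section 6.1.3], each ML set meets at most one CL set. For feasibility, it does so in at most one point.

**Lemma 1** [3, 6] If $X$ has mass center $\bar X$, then for every $c$,
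$$\sum_{x\in X}(x-c)^2=\sum_{x\in X}(x-\bar X)^2+|X|(\bar X-c)^2 .$$

We may therefore replace each ML set by one point of weight $|X|$. The input then splits into *groups*, each a DCL set or a single point. The members of a group must be assigned to distinct centers.

Given centers $C^0$, the iteration of Ref. [6] computes an assignment $\mathcal A^0$ by a minimum-cost matching for every group. Iteration $t\ge1$ lets $C^t$ be the means of $\mathcal A^{t-1}$ and computes $\mathcal A^t$ from $C^t$ in the same way. As in the convergence proof of Ref. [6], it stops when $cost(\mathcal A^t,C^t)$ fails to decrease. A group of $s$ coinciding unit-weight points is matched to its $s$ nearest centers.

Without ML sets, the seeding of Ref. [6] picks a uniformly random data point first. It picks each further point with probability proportional to its squared distance from the centers already chosen.

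We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$, and use $\vee,\wedge$ for coordinatewise maximum and minimum. A function $\Gamma$ is *submodular* if $\Gamma(r\vee r')+\Gamma(r\wedge r')\le\Gamma(r)+\Gamma(r')$. The following is a special case of submodular minimization over a ring family.

**Lemma 2** [18] A rational-valued submodular function on $\prod_{i=1}^s\{0,\dots,D_i\}$, given by an evaluation oracle, can be minimized in time polynomial in $s+\sum_i D_i$ and the bit length of its values.

## 4 Exponential Lower Bound on a Line

In this section, we describe a slow counter, encode it in a threshold network, and realize the network by points.

### 4.1 Construction

Consider a point near the midpoint of two adjacent centers. If the centers move right, the point joins the left one, which moves both means further right. A CL pair of coinciding points has the same effect on two centers that have one center between them. Motion thus spreads without changing direction. To obtain resets, we run two tracks in opposite directions, on the odd and the even centers, and let each reset the other.

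**The counter.** Fix $m\ge2$ and $L\ge1$. Stage $i\in\{1,\dots,L\}$ has a *relay* $f_i\in\{0,1,2\}$ and a *state* $S_i$ from the ordered list
$$\mathrm{off},\ \mathrm{run}_0,\ \mathrm{fire}_0,\ \mathrm{reset}_0,\ \mathrm{run}_1,\ \dots,\ \mathrm{fire}_{m-2},\ \mathrm{reset}_{m-2},\ \mathrm{run}_{m-1},\ \mathrm{done}.$$
Initially $S_i=\mathrm{off}$ and $f_i=0$. The boundary values $f_0=1$ and $S_{L+1}=\mathrm{done}$ never change. All stages update simultaneously by the following rules.

- If $f_{i-1}=0$, then $S_i$ becomes off. If $f_{i-1}=2$, it becomes done. If $f_{i-1}=1$, it advances one place in the list, except that done is kept, and a run state is kept while $f_i\ne2$.
- If $S_i$ is off or reset, then $f_i$ becomes 0. If $S_i$ is fire or done, it becomes 2. If $S_i$ is a run state, then $f_i=0$ becomes 1, $f_i=2$ is kept, and $f_i=1$ becomes 2 if $S_{i+1}=\mathrm{done}$ and is kept otherwise.

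**The network.** There are $k=4L+2$ vertices $1,\dots,k$, and every edge $uv$ has $v-u\in\{1,2\}$. A configuration $x$ gives each edge a real value. The *potential* of vertex $v$ is
$$\xi_v=\alpha_v\big(\beta_v+\text{sum of the values of the edges at }v\big),$$
and the *field* of edge $uv$ is $\xi_u+\xi_v$. In one step, every value $x_{uv}$ is replaced by $H_{uv}(\xi_u+\xi_v)$, where $H_{uv}$ is a nondecreasing step function to be chosen. Set
$$\rho=16m,\qquad R=\rho^4,\qquad \delta=\frac{8m}R,\qquad \varepsilon=\frac{64m}R,\qquad \eta=\frac{256m}R .$$
Let $\alpha_v=1$ for $v\equiv1,2\pmod 4$, and $\alpha_v=\varepsilon$ otherwise. The boundary values are represented by $\beta_1=-\beta_2=\delta$ and $\beta_{k-1}=-\beta_k=(4m-2)R^{-L-1}$. All other $\beta_v$ are zero.

Table 1 encodes each state by four numbers $p,q,b,e$ and lists three derived quantities.

**Table 1 Encoding of the states.**

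| State | $p$ | $q$ | $b$ | $e$ | $I=q+b$ | $U=p-b+e$ | $V=q-e$ |
|---|---|---|---|---|---|---|---|
| off | 0 | 0 | 0 | 0 | 0 | 0 | 0 |
| $\mathrm{run}_j$ | $4j+1$ | $1+j\eta$ | $4j$ | 0 | $4j+1+j\eta$ | 1 | $1+j\eta$ |
| $\mathrm{fire}_j$ | $4j+2$ | $1+(j+1)\eta$ | $4j$ | 0 | $4j+1+(j+1)\eta$ | 2 | $1+(j+1)\eta$ |
| $\mathrm{reset}_j$ | $4j+3$ | $1+(j+1)\eta$ | $4j+4$ | 1 | $4j+5+(j+1)\eta$ | 0 | $(j+1)\eta$ |
| done | $4m-2$ | 2 | $4m-4$ | 0 | $4m-2$ | 2 | 2 |

Table 2 defines the six edges of stage $i$ and their values. A subscript $i$ on a quantity from Table 1 refers to $S_i$. The last column follows from the definition of $\xi$.

**Table 2 Edges of stage $i$, with $v=4i-3$. Values and fields are in units of $R^{-i}$.**

| Edge | Value | Field |
|---|---|---|
| $(v,v+2)$ | $p_i$ | $8mf_{i-1}+p_i+\varepsilon(U_i+\delta f_i)$ |
| $(v+1,v+3)$ | $-q_i$ | $-[8mf_{i-1}+I_i+\varepsilon(V_i+\delta f_i)]$ |
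| $(v+1,v+2)$ | $-b_i$ | $-[8mf_{i-1}+I_i-\varepsilon(U_i+\delta f_i)]$ |
| $(v+2,v+3)$ | $e_i$ | $\varepsilon(U_i-V_i)$ |
| $(v+2,v+4)$ | $\delta f_i$ | $\varepsilon U_i+(1+\varepsilon)\delta f_i+p_{i+1}/R$ |
| $(v+3,v+5)$ | $-\delta f_i$ | $-[\varepsilon V_i+(1+\varepsilon)\delta f_i+I_{i+1}/R]$ |

Section 4.2 turns this network into a clustering instance and proves the following.

**Theorem 1** There is an absolute constant $\gamma$ such that, for all $m\ge2$ and $L\ge1$, some instance on a line has $k=4L+2$, at most $km^\gamma$ points, no ML sets, and only disjoint CL pairs, and the iteration takes at least $m^L$ steps from a suitable choice of $k$ data points as centers. Consequently, for $k\ge6$ and $n\ge2^\gamma k$, at most $n$ points suffice to force $(n/k)^{\Omega(k)}$ iterations.

### 4.2 Proof of Theorem 1

We first analyze the counter.

**Lemma 3** The counter changes in each of its first $m^L$ steps. Whenever $S_i$ is a fire state, $f_{i-1}=1$ and $f_i=2$.

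**Proof** We claim that the following always hold. They imply the second assertion.

(a) If $f_i=2$, then $S_{i+1}$ is done. If $f_i=0$, then $S_{i+1}$ is off or done.

(b) For $i\le L$, if $S_i$ is fire or done, then $f_i=2$. If $S_i$ is off or reset, then $f_i\neq1$.

Both hold initially. Assume they hold before a step.

If the new $f_i$ is 2, then by (b) either the old $f_i$ was 2, or it was 1 and $S_{i+1}$ was done. In both cases the new $S_{i+1}$ is done. If the new $f_i$ is 0, then the old $f_i$ was 0 or 2 by (b), so the new $S_{i+1}$ is off or done. This proves (a).

If the new $S_i$ is fire or done, then by (a) the old $S_i$ was done, or was a run state with $f_i=2$. So the new $f_i$ is 2. If the new $S_i$ is off or reset, then by (a) the old $S_i$ was off, done, or fire. So the new $f_i$ is not 1. This proves (b).

By (a), a state changes only by advancing one place or by going from done to off. Call a time interval a *pass* of stage $i$ if $S_i$ is off at its start and done at its end. A pass contains a complete visit to each of the $m$ run states.

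For $i<L$, such a visit starts with $f_i=0$, so $S_{i+1}$ is off one step later. It ends with $f_i=2$, so $S_{i+1}$ is then done. Each pass of stage $i$ therefore contains $m$ disjoint passes of stage $i+1$. A pass of stage $L$ takes at least $m$ steps, so $S_1$ is not done before time $m^L$.

Finally, suppose a step changes nothing. If $f_{i-1}=1$ and $S_i$ is not done, then $S_i$ must be a run state, with $f_i=1$ and $S_{i+1}$ not done. Since $f_0=1$ and $S_{L+1}$ is done, $S_1$ must be done. ■

**Lemma 4** The functions $H_{uv}$ can be chosen so that the network follows the counter. In stage $i$, each has one jump between each two consecutive values of its edge. Every threshold has magnitude $O(mR^{-i})$ and is at distance at least $R^{-i-2}/2$ from every field that occurs on that edge.

**Proof** Work in units of $R^{-i}$. In the three rows of Table 2 with a leading minus sign, negate both value and field, which preserves monotonicity. Consider all local configurations satisfying the second assertion of Lemma 3. We show that a larger required next value always comes with a strictly larger field.

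*The edges of $p,q,b$.* The numbers $p$ and $I$ are multiples of $\eta$ in $[0,4m-2]$. The $\varepsilon$-term varies by less than $3\varepsilon<\eta$. Hence fields are ordered lexicographically, first by $f_{i-1}$, then by $p_i$ or $I_i$, and then by the $\varepsilon$-term.

Each of $p,q,b$ is nondecreasing along the list of states. So $f_{i-1}=0$ requires the smallest values and $f_{i-1}=2$ the largest. For $f_{i-1}=1$, the next state is nondecreasing in the lexicographic order of $(S_i,f_i)$. We check the three edges in this case.

- The field of $p$ increases strictly in that order, because $p$ increases strictly along the list.
- So does the field of $q$. The only ties in $I$ are between $\mathrm{reset}_j$ and $\mathrm{run}_{j+1}$, and there $V$ increases by $1>2\delta$.
- The next $b$ is a nondecreasing function of $I$ alone. It is 0 after off, $4j$ after $\mathrm{reset}_{j-1}$ or $\mathrm{run}_j$, $4j+4$ after $\mathrm{fire}_j$, and $4m-4$ after done.

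*The edge of $e$.* The next $e$ is 1 exactly in the fire states. These are exactly the states with $U-V>0$.

*The relay edges.* Let $o=U_i$ and $y=p_{i+1}$ for the first edge, and $o=\lfloor V_i\rfloor$ and $y=I_{i+1}$ for the second. The next $f_i$ is 0 if $o=0$, is 2 if $o=2$, and follows the rule for run states if $o=1$. The last case includes fire states on the second edge, where the rule is correct because $f_i=2$. Thus the next $f_i$ is nondecreasing in the lexicographic order of $(o,f_i,[S_{i+1}=\mathrm{done}])$.

The field, multiplied by $R$, equals
$$64m\,o+8m(1+\varepsilon)f_i+y+\zeta,\qquad 0\le\zeta\le R\varepsilon m\eta\le\tfrac14 .$$
Here $y=4m-2$ if $S_{i+1}$ is done, and $0\le y\le4m-\frac52$ otherwise. So the field increases strictly in the same order.

Separating thresholds therefore exist. All fields are multiples of $R^{-2}$ of magnitude $O(m)$, so we can take the thresholds to be odd multiples of $R^{-2}/2$ of magnitude $O(m)$. ■

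We now place the points. Let $x^t$ be the network configuration at time $t$, with potentials $\xi^t$. Put
$$g_v=\rho^{-v},\qquad z_1=0,\qquad z_{v+1}=z_v+g_v,\qquad K=\rho^7(\rho+1).$$
Let $W$ be a large integer. The notation $O^*(\cdot)$ hides factors $m^{O(1)}$ that are independent of $L$, $v$, and $W$. There are three kinds of points.

*Anchors.* Put $W/\alpha_v$ unconstrained points at $z_v$.

*Switches.* For each jump of $H_{uv}$, of height $\mu$ at threshold $\theta$, put $2K\mu/(z_v-z_u)$ groups at
$$\tau=\frac{z_u+z_v}2+\frac K{2W}\big(\theta-\xi^0_u-\xi^0_v\big).\tag{1}$$
Each group is a single point if $v=u+1$, and a CL pair of coinciding points if $v=u+2$. The number of groups is $O^*(1)$. It is an integer because, in stage $i$, $K\mu$ is a multiple of $(\rho+1)\rho^{-(4i-3)}$.

For a configuration $x$, define an assignment $\mathcal A(x)$ as follows. The anchors at $z_v$ go to cluster $v$. One point of each switch group goes to $u$ if $x_{uv}$ is at least the upper value of that jump, and to $v$ otherwise. The other point, if there is one, goes to $u+1$.

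*Ballast.* Call $\sum(y-z_v)$, taken over the points $y$ of cluster $v$, its *moment*. In $\mathcal A(x^0)$ the moment is $O^*(g_v)$. Add $M$ unconstrained points at $z_v-g_v/16$ and $M$ at $z_v+g_v/16+\omega_v$. With $M=O^*(1)$, we can choose $|\omega_v|\le g_v/32$ so that the moment becomes zero. Every $\mathcal A(x)$ assigns these points to $v$.

The means of $\mathcal A(x^0)$ are now exactly $z_1,\dots,z_k$. We take these data points as $C^0$.

**Lemma 5** If $W$ is a sufficiently large fixed power of $m$, then $\mathcal A^t=\mathcal A(x^{t+1})$ throughout the iteration, up to exchanging coinciding points.

**Proof** Suppose the current centers $c_v$ are the means of $\mathcal A(x^t)$. Moving all groups of one switch from $v$ to $u$ increases both moments by $K\mu+O^*(g_u/W)$. Cluster $v$ has $W/\alpha_v+O^*(1)$ points. Comparing $\mathcal A(x^t)$ directly with $\mathcal A(x^0)$ gives
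$$c_v=z_v+\frac KW\big(\xi^t_v-\xi^0_v\big)+O^*\!\Big(\frac{g_v}{W^2}\Big).\tag{2}$$
The error does not accumulate, since the means depend only on the current assignment.

By Eqs. (1) and (2), each center is within $O^*(g_v/W)$ of $z_v$, and each switch is within $O^*(g_u/W)$ of the midpoint of its edge. For large $W$ these distances are negligible compared with all nearby gaps. So anchors and ballast choose their own center. A switch group of edge $uv$ chooses the center between $u$ and $v$, if there is one, and the nearer of $c_u,c_v$. It chooses $c_u$ exactly when
$$c_u+c_v-2\tau=\frac KW\big(\xi^t_u+\xi^t_v-\theta\big)+O^*\!\Big(\frac{g_u}{W^2}\Big)$$
is positive. By Lemma 4, $|\xi^t_u+\xi^t_v-\theta|\ge g_u/m^{O(1)}$, so the first term determines the sign. The resulting assignment is $\mathcal A(x^{t+1})$, and the lemma follows by induction. ■

By Lemmas 3 and 5, in each of the iterations $1,\dots,m^L-1$ some group moves to a strictly cheaper set of centers. The cost falls each time, so at least $m^L$ iterations are executed. There are $m^{O(1)}$ points per vertex, which defines $\gamma$.

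For general $n$ and $k$, take $L=\lfloor(k-2)/4\rfloor$ and $m=\lfloor(n/k)^{1/\gamma}\rfloor$. Add at most three remote points, each with its own center. This proves Theorem 1. ■

The coordinates have $O(k\log m)$ bits. Each group strictly prefers its chosen set of centers, so a small perturbation makes all points distinct and preserves the lower bound.

The argument of Ref. [8] gives a matching upper bound. Suppose the groups have size at most two, and each breaks ties by a fixed order on its matchings. The assignment is then determined by the signs of $O(nk^4)$ quadratic polynomials in the $k$ centers. Any $s\ge2$ such polynomials have $s^{O(k)}$ sign vectors [19]. Since the cost keeps falling, no assignment occurs more than three times. The worst case for pairs is therefore $n^{\Theta(k)}$ when $6\le k\le n^{1-\Omega(1)}$.

### 4.3 An example for every outcome of the seeding

Theorem 1 prescribes the initial centers. Slightly larger DCL sets let us force them.

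**Theorem 2** There are arbitrarily large instances on a line, with no ML sets and DCL sets of size at most 15, on which the seeding and iteration of Ref. [6] take $2^{\Omega(n)}$ iterations with probability one.

**Proof** Take the instance above with $m=2$. It has $O(L)$ points, and $W$ is a constant. Call every occupied location other than the $z_v$ *auxiliary*. Modify the instance as follows.

1. Add $W'$ unconstrained points at each auxiliary location.
2. Turn each ballast point into a CL pair of coinciding points.
3. Enlarge each switch group of edge $uv$ to a CL set of $s+1$ coinciding points, where $s$ is the number of occupied locations strictly between $z_u$ and $z_v$.
4. Let $k$ be the number of occupied locations.

The seeding never selects a location twice, so it selects all of them.

For $m=2$, the six edges of Table 2 have $5,3,1,1,2,2$ jumps. The switches of edge $uv$ lie near the middle of the gap $(z_u,z_{u+1})$. The four gaps of a stage thus contain at most $5,4,3,2$ switch locations, and two ballast locations each. An edge spans at most two gaps, so $s+1\le(9+4+1)+1=15$.

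We show by induction that the original centers move exactly as before, while the auxiliary centers stay close to their locations. Distinct locations in $[z_v,z_{v+1}]$ are $\Omega(g_v)$ apart, with a constant independent of $L$. For switches of the same edge this follows from Eq. (1) and the grid of thresholds. For other locations it follows from the construction.

Suppose each auxiliary center is within a sufficiently small fraction of this spacing from its location. Then the assignment is as follows.

- Every unconstrained point chooses the center of its own location.
- A ballast pair at vertex $v$ chooses its own auxiliary center and $c_v$.
- A switch group of edge $uv$ chooses all $s$ interior centers and the nearer of $c_u,c_v$. This holds because every auxiliary location is at least $g_w/32$ from each $z_w$, which dominates the displacements in Eqs. (1) and (2).

Each original center therefore receives the same multiset of points as before. An auxiliary center in a gap next to $z_v$ receives its $W'$ new points and $O(1)$ others, all at distance $O(g_v)$. Its mean is within $O(g_v/W')$ of its location, so a large constant $W'$ completes the induction.

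The instance has $O(L)$ points and needs at least $2^L$ iterations. ■

## 5 Exact Algorithm for Constrained k-Means on a Line

In this section, we encode each matching by an integer vector and replace its cost by an upper bound. The bound will be exact at optimal matchings, convex in the centers, and submodular in the centers and the vector together.

Let $J=[\min P,\max P]$, which we may assume has positive length. It suffices to consider centers in $\mathcal C=\{c\in J^k:c_1\le\dots\le c_k\}$. We allow empty clusters. If there are at least $k$ weighted points, an empty cluster can be filled afterwards, at no extra cost, with a weighted point from a cluster that has several.

Fix a group, and pad it to $k$ items with points of weight zero. Number the items so that their weights satisfy $w_1\le\dots\le w_k$. For item $i$ at $y_i\in J$, let $\phi_i(z)=w_i(z-y_i)^2$ and $\ell_i=\phi_i'$. Then
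$$\ell_t-\ell_s\ \text{ is nondecreasing whenever } s<t.\tag{3}$$
A matching is a permutation $\sigma$ that sends item $i$ to $x_i=c_{\sigma(i)}$. Its *code* is the inversion table
$$r_i=\big|\{s<i:\sigma(s)<\sigma(i)\}\big|.$$
Codes correspond bijectively to permutations and range over $\prod_i\{0,\dots,i-1\}$. Write $cost(c,r)=\sum_i\phi_i(x_i)$.

For $(z,\lambda)\in J\times\mathbf R$, let $a_i=1$ if $\ell_i(z)>\lambda$, and $a_i=0$ otherwise. Call item $i$ *left* if $x_i\le z$, and *right* otherwise. The number of left items is $N=|\{j:c_j\le z\}|$. Let $B^-$ count the right items with $a_i=1$, and let $B^+$ count the left items with $a_i=0$. Since $\phi_i(x)=\int_{z<x}\ell_i^+\,dz+\int_{z\ge x}\ell_i^-\,dz$, with integrals over $J$, we have
$$cost(c,r)=\iint_{\lambda>0}B^-\,dz\,d\lambda+\iint_{\lambda<0}B^+\,dz\,d\lambda.\tag{4}$$

A *walk* for $(a,r,N)$ is an integer sequence $h_0=0,h_1,\dots,h_k,h_{k+1}=N$ such that, for $1\le i\le k$,
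$$h_i\ge r_i+1\ \text{ if }a_i=1,\qquad h_i\le r_i\ \text{ if }a_i=0 .$$
Its *corrections* are $d_i=h_i-h_{i-1}-a_i$, where $a_{k+1}=0$. Let $T^\pm$ be the minimum of $\sum_{i=1}^{k+1}d_i^\pm$ over all walks, and define
$$\Psi(c,r)=\iint_{\lambda>0}T^-\,dz\,d\lambda+\iint_{\lambda<0}T^+\,dz\,d\lambda .$$
Every walk has $\sum_i d_i=N-\sum_i a_i=B^+-B^-$. Hence
$$T^+-B^+=T^--B^-.\tag{5}$$

**Lemma 6** For each code $r$, one can compute in polynomial time a rational $\kappa$ and nondecreasing piecewise linear functions $\psi_1\ge\dots\ge\psi_k$ such that, for all $c\in\mathcal C$,
$$\Psi(c,r)=\kappa+\sum_{j=1}^k\int_{\min J}^{c_j}\psi_j(z)\,dz .$$

**Proof** Consider the walk $\hat h$ that corrects only when forced:
$$\hat h_i=\max(\hat h_{i-1},r_i)+1\ \text{ if }a_i=1,\qquad \hat h_i=\min(\hat h_{i-1},r_i)\ \text{ if }a_i=0 .$$
Thus $\hat h_i$ is the allowed value nearest to $\hat h_{i-1}+a_i$. For any walk $h$ and $1\le i\le k+1$,
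$$|d_i|+|h_{i-1}-\hat h_{i-1}|\ \ge\ |h_i-\hat h_{i-1}-a_i|\ =\ |h_i-\hat h_i|+|\hat d_i| .$$
Summing shows that $\hat h$ minimizes $\sum|d_i|$. Since $\sum d_i$ is fixed, it attains both $T^-$ and $T^+$. With $D^\pm=\sum_{i\le k}\hat d_i^\pm$, we get
$$T^-=D^-+(\hat h_k-N)^+,\qquad T^+=D^++(N-\hat h_k)^+ .$$

The quantities $D^\pm$ and $\hat h_k$ do not depend on $c$. They are constant on each of the $O(k^2)$ cells cut out by the lines $\lambda=\ell_i(z)$. Above all lines, $D^\pm=0$ and $\hat h_k=0$. Below all lines, $D^\pm=0$ and $\hat h_k=k$. So all integrals are finite.

The value $\hat h_k$ is nondecreasing in $a$, hence nondecreasing in $z$ and nonincreasing in $\lambda$. Put $\psi_j(z)=\sup\{\lambda:\hat h_k\ge j\}$. These functions are nondecreasing and ordered as claimed. Between consecutive crossings of the lines, each coincides with one of the $\ell_i$.

The part of $\Psi$ that depends on $c$ is
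$$\sum_j\Big(\int_{z<c_j}\psi_j^+\,dz+\int_{z\ge c_j}\psi_j^-\,dz\Big)=\sum_j\int_{\min J}^{c_j}\psi_j\,dz+\sum_j\int_J\psi_j^-\,dz .$$
The functions $\psi_j$ and all constants can be computed from the cells and their areas. ■

**Lemma 7** For all $c\in\mathcal C$ and all codes $r$, $\Psi(c,r)\ge cost(c,r)$. Moreover, $\min_r\Psi(c,r)=\min_r cost(c,r)$.

**Proof** By Eqs. (4) and (5), it suffices to compare $T^-$ with $B^-$ at each $(z,\lambda)$.

Let $n_i$ be the number of left items among $1,\dots,i$, with $n_{k+1}=N$. A left item has $r_i\le n_{i-1}$, and a right item has $r_i\ge n_{i-1}$. For any walk put $\pi_i=(h_i-n_i)^+$. There are three cases.

- If $i$ is left with $a_i=1$, or right with $a_i=0$, or $i=k+1$, then $h_i-n_i=h_{i-1}-n_{i-1}+d_i$. So $\pi_i\ge\pi_{i-1}-d_i^-$.
- If $i$ is left with $a_i=0$, then $h_i\le n_{i-1}$, so $d_i^-\ge\pi_{i-1}$. Again $\pi_i\ge\pi_{i-1}-d_i^-$.
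- If $i$ is right with $a_i=1$, then $0\le h_i-n_i-1=h_{i-1}-n_{i-1}+d_i$. So $\pi_i\ge\pi_{i-1}-d_i^-+1$.

Since $\pi_0=\pi_{k+1}=0$, summing gives $\sum d_i^-\ge B^-$. This proves the inequality.

For the equality, both minima are continuous in $c$, so we may assume the centers are distinct. Let $\sigma$ be an optimal matching. For $i<t$, the function $\phi_t-\phi_i$ is convex. It is no larger at $x_t$ than at $x_i$, since otherwise exchanging the two items would reduce the cost. Therefore
$$\big(\ell_t(x_i)-\ell_i(x_i)\big)(x_t-x_i)\le0\qquad(i<t).\tag{6}$$

We build a walk by coloring the items. At step $t\le k$, give item $t$ the color $a_t$. If $a_t=1$, also give color 1 to every $i<t$ with $x_i<x_t$. If $a_t=0$, also give color 0 to every $i<t$ with $x_i>x_t$. At step $k+1$, color all left items 1 and all right items 0. The numbers of items with color 1 after each step form a walk. For this walk, $\sum d_t^-$ is at most the number of color changes from 1 to 0.

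Suppose a right item $i$ changes from 0 to 1 at step $t\le k$. Then $x_t>x_i$ and $\ell_t(z)>\lambda$. The item received color 0 at some step $s$ with $i\le s<t$, where $x_s\le x_i$ and $\ell_s(z)\le\lambda$. Since $x_i>z$, Formula (3) gives $\ell_t(x_i)>\ell_s(x_i)$. But Formula (6) gives $\ell_t(x_i)\le\ell_i(x_i)\le\ell_s(x_i)$, a contradiction.

Suppose next that a left item $i$ changes from 1 to 0 at step $t\le k$. Then some $s$ with $i\le s<t$ satisfies $x_t<x_i\le x_s$ and $\ell_t(z)\le\lambda<\ell_s(z)$. Since $x_i\le z$, Formula (3) gives $\ell_t(x_i)<\ell_s(x_i)$. But Formula (6) gives $\ell_s(x_i)\le\ell_i(x_i)\le\ell_t(x_i)$, again a contradiction.

Neither kind of change occurs at step $k+1$. So only right items with $a_i=1$ ever change from 1 to 0, and each does so once. Thus $T^-\le B^-$. ■

**Lemma 8** For all $c,c'\in\mathcal C$ and codes $r,r'$,
$$\Psi(c\wedge c',r\vee r')+\Psi(c\vee c',r\wedge r')\le\Psi(c,r)+\Psi(c',r').$$

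**Proof** Fix $(z,\lambda)$, and hence $a$. Let $N,N'$ be the numbers of centers of $c,c'$ that are at most $z$. The centers are sorted, so the corresponding numbers for $c\wedge c'$ and $c\vee c'$ are $N\vee N'$ and $N\wedge N'$.

Let $h,h'$ be optimal walks for $(r,N)$ and $(r',N')$. Then $h\vee h'$ is a walk for $(r\vee r',N\vee N')$, and $h\wedge h'$ is a walk for $(r\wedge r',N\wedge N')$. Each term $(h_i-h_{i-1}-a_i)^\pm$ is a convex function of a difference of two coordinates, and is therefore submodular in $h$. Summing over $i$ and integrating proves the lemma. ■

Now give every group $Y$ its own code $r_Y$ and function $\Psi_Y$. For $r=(r_Y)_Y$, define
$$\Gamma(r)=\min_{c\in\mathcal C}\sum_Y\Psi_Y(c,r_Y).$$

**Algorithm 1 Exact constrained k-means on a line**

1. Contract the ML sets, pad every group to $k$ items, and sort its items by weight.
2. Find a minimizer $r^*$ of $\Gamma$ by Lemma 2.
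3. Assign each group $Y$ by the permutation with code $r^*_Y$.
4. Discard the padding, and return the clusters and their means.

**Theorem 3** For points on a line with ML and DCL constraints, where each ML set meets at most one DCL set, Algorithm 1 finds an optimal clustering in time polynomial in the input length. Both $k$ and the sizes of the constraint sets may be part of the input.

**Proof** Let $c,c'$ attain $\Gamma(r)$ and $\Gamma(r')$. Both $c\wedge c'$ and $c\vee c'$ lie in $\mathcal C$, so summing Lemma 8 over the groups shows that $\Gamma$ is submodular.

To evaluate $\Gamma(r)$, apply Lemma 6 to every group. The objective is a constant plus a sum of $k$ convex piecewise quadratic functions, one for each $c_j$. Their derivatives $\sum_Y\psi_{Y,j}$ have polynomially many pieces and are nonincreasing in $j$. Their smallest minimizers in $J$ are therefore already sorted. Each is a breakpoint, an endpoint of $J$, or the root of a linear function. So $\Gamma(r)$ is a rational number computable in polynomial time.

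The chains on which $\Gamma$ is defined have total length $O(nk^2)$. Hence Step 2 takes polynomial time by Lemma 2.

Finally, Lemma 7 gives
$$\Gamma(r^*)=\min_{c\in\mathcal C}\sum_Y\min_{r_Y}\Psi_Y(c,r_Y)=\min_{c\in\mathcal C}\sum_Y\min_{r_Y}cost_Y(c,r_Y),$$
which is the optimum of the contracted instance. By the inequality in Lemma 7, the assignment coded by $r^*$ costs at most $\Gamma(r^*)$. It is therefore optimal, and by Lemma 1 it is also optimal for the original instance. ■

## 6 Conclusion

The convergence guarantee for the matching-based k-means iteration cannot be made polynomial in any dimension. On a line, disjoint CL pairs force exponentially many iterations from suitable initial centers, and DCL sets of size at most 15 force them for every outcome of $D^2$ seeding. The one-dimensional problem is still exactly solvable in polynomial time, as long as each ML set meets at most one DCL set.

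Our examples have exponentially large spread, and we have not optimized their constants or the running time of the exact algorithm. We do not know whether pairs alone can force exponentially many iterations after $D^2$ seeding.

## References

[1] M. Mahajan, P. Nimbhorkar, and K. Varadarajan, The planar k-means problem is NP-hard, in *Proc. WALCOM*, 2009, pp. 274–285.

[2] H. Wang and M. Song, Ckmeans.1d.dp: Optimal k-means clustering in one dimension by dynamic programming, *The R Journal*, vol. 3, no. 2, pp. 29–33, 2011.

[3] D. Arthur and S. Vassilvitskii, k-means++: The advantages of careful seeding, in *Proc. SODA*, 2007, pp. 1027–1035.

[4] K. Wagstaff, C. Cardie, S. Rogers, and S. Schrödl, Constrained k-means clustering with background knowledge, in *Proc. ICML*, 2001, pp. 577–584.

[5] I. Davidson and S. S. Ravi, Clustering with constraints: Feasibility issues and the k-means algorithm, in *Proc. SDM*, 2005, pp. 138–149.

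[6] C. Jia, L. Guo, K. Liao, and Z. Lu, Efficient algorithm for the k-means problem with must-link and cannot-link constraints, *Tsinghua Science and Technology*, vol. 28, no. 6, pp. 1050–1062, 2023.

[7] A. Vattani, k-means requires exponentially many iterations even in the plane, *Discrete Comput. Geom.*, vol. 45, no. 4, pp. 596–616, 2011.

[8] M. Inaba, N. Katoh, and H. Imai, Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering, in *Proc. SoCG*, 1994, pp. 332–339.

[9] D. Arthur and S. Vassilvitskii, How slow is the k-means method? in *Proc. SoCG*, 2006, pp. 144–153.

[10] S. Har-Peled and B. Sadri, How fast is the k-means method? *Algorithmica*, vol. 41, no. 3, pp. 185–202, 2005.

[11] B. Manthey and J. van Rhijn, Worst-case and smoothed analysis of the Hartigan–Wong method for k-means clustering, arXiv:2309.10368, 2023.

[12] L. M. Goldschlager, The monotone and planar circuit value problems are log space complete for P, *SIGACT News*, vol. 9, no. 2, pp. 25–29, 1977.

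[13] H. Ding and J. Xu, A unified framework for clustering constrained data without locality property, in *Proc. SODA*, 2015, pp. 1471–1490.

[14] S. Bandyapadhyay, F. V. Fomin, and K. Simonov, On coresets for fair clustering in metric and Euclidean spaces and their applications, arXiv:2007.10137, 2020.

[15] M. Hajiaghayi, W. Hu, J. Li, S. Li, and B. Saha, A constant factor approximation algorithm for fault-tolerant k-median, *ACM Trans. Algorithms*, vol. 12, no. 3, 2016.

[16] F. Bach, Submodular functions: From discrete to continuous domains, *Math. Program.*, vol. 175, pp. 419–459, 2019.

[17] D. M. Topkis, Minimizing a submodular function on a lattice, *Oper. Res.*, vol. 26, no. 2, pp. 305–321, 1978.

[18] A. Schrijver, A combinatorial algorithm minimizing submodular functions in strongly polynomial time, *J. Combin. Theory Ser. B*, vol. 80, no. 2, pp. 346–355, 2000.

[19] R. Pollack and M.-F. Roy, On the number of cells defined by a set of polynomials, *C. R. Acad. Sci. Paris Sér. I*, vol. 316, pp. 573–577, 1993.
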